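# Limits of Privacy-Preserving Public Release of Datasets for Support Vector Machines with an Unspecified Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farokhi proposed obfuscating a dataset so that a support vector machine with a given penalty is preserved, with Fisher information as the measure of privacy. Users of a public dataset, however, choose their own penalties. We study how accurately one release can serve all of them. The setting is $q$ records in the unit ball of $\mathbb R^p$, a linear classifier without a free intercept, and all penalties up to $R/q$ for a constant $R\ge72$. For fixed privacy budgets, $p\to\infty$ and $p=q^{o(1)}$, the minimax error of the classifier is $q^{-5/12+o(1)}$ under a per-record Fisher information constraint. It is $q^{-5/7+o(1)}$ under $(\epsilon,q^{-2})$-differential privacy. Both errors are polynomially larger than for a single penalty. For $\sqrt q\le p\le(\epsilon q)^2$, the differentially private rate is $(\sqrt p/q)^{2/3}$ up to logarithmic factors. The lower bounds hold for arbitrary mechanisms. The matching mechanisms, which are not computationally efficient, extend to convex Lipschitz losses.

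## 1 Introduction

Organizations publish datasets, rather than trained models, so that analysts can make their own modelling decisions. For a linear support vector machine, the main decision is the penalty $\theta$ on margin violations. The curator rarely knows which value will be used.

Farokhi [1] studied such releases with Fisher information as the measure of privacy. The most striking construction there is a correlated Gaussian noise that leaves the classifier unchanged [1, Theorem 2.10]. That noise is built from the optimality conditions for one value of $\theta$, and can change the classifier substantially at another. If only one value mattered, the curator could publish the classifier itself. We therefore ask how well any private release can preserve the classifiers for *all* penalties.

In the setting of Section 2.1, let $n$ be the number of records multiplied by the privacy budget. The contributions are as follows.

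- For $p\ge50$, every release has error at least $n^{-5/12}$ under a Fisher information constraint, and at least $n^{-5/7}$ under differential privacy, up to a factor $O(q^{20/p}\log^5q)$. This holds even if the penalty is known in advance to within a factor of two.
- One release procedure attains both rates up to a factor polynomial in $p\log q$. The exponents are thus exact when $p\to\infty$ and $p=q^{o(1)}$. In the same regime, a single penalty allows errors $n^{-1/2+o(1)}$ and $n^{-1+o(1)}$, respectively.
- For $\sqrt n\le p\le n^2$, the differentially private rate is $(\sqrt p/n)^{2/3}$ up to logarithms.
- The upper bounds hold for all convex losses that are Lipschitz in the model and in the record. In the regimes above, the hinge loss is a hardest member of this class.

### 1.1 Related Work

Fisher information is used as a measure of privacy in [1]–[3], and its contraction under local differential privacy is studied in [4]. Differentially private training with one penalty is well understood [5]–[7]. Private tuning [8] selects one good penalty but does not publish the models for the others. Ullman [9] gives general upper bounds for solving many convex problems privately. For the present problem, the best bound that we can extract from earlier work is $(\sqrt p/n)^{2/3}$, from output perturbation [5] on a grid of penalties. We know of no published lower bound beyond those for one penalty.

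The classifier as a function of $\theta$ is called the regularization path [10]. It can have exponentially many pieces [11]. This alone gives no privacy lower bound, since the pieces may be too small to observe.

Our lower bounds use Fourier reconstruction [12], and fingerprinting combined with reconstruction [13], [14]. They are close in spirit to lower bounds for halfspace counting [15] and continual release [16]. The new difficulty is that the queries cannot be chosen from outside. The optimizer must generate them while being displaced by the private records it is querying.

Our upper bounds use query release with relative error [17] and Gibbs sampling [18]. Correcting estimates at anchor points is familiar from variance reduction [19], and telescoping over resolutions from multilevel Monte Carlo [20].

### 1.2 Organization

Section 2 states the problem and the results. Section 3 gives a small example, and Section 4 concludes. The longer proofs are in the appendices.

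## 2 Methodology

### 2.1 Soft Margin Support Vector Machine

Let $D=\{(x_i,y_i)\}_{i=1}^q$, where $x_i$ lies in the Euclidean unit ball $\mathcal Z\subset\mathbb R^p$ and $y_i\in\{-1,+1\}$. As in [1], the labels are public. We therefore identify a record with $z_i=y_ix_i$. The classifier is

$$\alpha_D(\theta)=\operatorname*{argmin}_{\alpha\in\mathbb R^p}\ \tfrac12\|\alpha\|^2+\theta\sum_{i=1}^q(1-\alpha^\top z_i)_+ .\tag{1}$$

Fix a constant $R\ge72$. A *release* $\mathcal M$ maps $D$ to a random dataset $\bar D$ of the same form and with the same labels. Its error is

$$\sup_D\ \mathbb E\Big\{\sup_{0<\theta\le R/q}\|\alpha_{\bar D}(\theta)-\alpha_D(\theta)\|\Big\}.\tag{2}$$

Write $\mathrm{Hel}(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Definition 2.1.** A mechanism $\mathcal M$ is *$\eta$-Fisher private* if
$$\mathrm{Hel}(\mathcal M(D),\mathcal M(D'))\le\tfrac\eta2\|z_i-z_i'\|$$
whenever $D$ and $D'$ differ only in record $i$. It is *$(\epsilon,\delta)$-differentially private* if $\mathbb P\{\mathcal M(D)\in S\}\le e^\epsilon\,\mathbb P\{\mathcal M(D')\in S\}+\delta$ for all such pairs and all events $S$.

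For regular densities, the first condition says exactly that the Fisher information matrix about each record is at most $\eta^2I$. This form avoids differentiability assumptions. The trace constraint $\mathrm{Tr}(\mathcal I)\le\eta^2$ implies the condition, and the condition implies $\mathrm{Tr}(\mathcal I)\le p\eta^2$. Hence, for $p=q^{o(1)}$, the trace used in [1] gives the same exponents.

Let $\mathcal E_{\rm F}$ and $\mathcal E_{\rm DP}$ be the infima of (2) under the two constraints. Set $n=\eta q$ in the first case and $n=\epsilon q$ in the second. The following assumption holds throughout.

**Assumption 2.1.** The size $q$ exceeds a constant depending on $R$. Further, $p\le q^2$, $\ \eta,\epsilon\in[q^{-1/2},1]$, and $\delta\in[q^{-10},q^{-2}]$.

Constants $c,C>0$ depend only on $R$. We write $a\lesssim b$ for $a\le(p\log q)^Cb$.

For a function $\phi$ of a record, let $\phi(D)=q^{-1}\sum_i\phi(z_i)$. With $\ell(z,w)=(1-w^\top z)_+$ and $\lambda=1/(q\theta)$, the classifier (1) is the minimizer $w_D(\lambda)$ of
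$$F_\lambda(w)=\tfrac\lambda2\|w\|^2+\frac1q\sum_i\ell(z_i,w).$$
Put $e_\lambda=F_\lambda-\min F_\lambda$. Since $w_D(\lambda)=w_D(1)/\lambda$ for $\lambda\ge1$, only $\lambda\in[1/R,1]$ matters. All these minimizers lie in $W=\{w:\|w\|\le R\}$.

For $w=w_D(\lambda)$ and $w'=w_D(\lambda')$, monotonicity of subgradients gives $(\lambda w-\lambda'w')^\top(w-w')\le0$. Therefore

$$\|w_D(\lambda)-w_D(\lambda')\|\le R^2|\lambda-\lambda'|.\tag{3}$$

**Remark 2.1 (One Penalty).** For a single $\theta$, error $C\sqrt{p\log q}/n$ is attainable under differential privacy, and $C\sqrt{p/n}$ under Fisher privacy; see Appendices C and D. Zero error is not attainable under Fisher privacy, since arbitrarily close datasets would have mutually singular releases. The correlated noise of [1] therefore does not satisfy Definition 2.1. Its Fisher information is evaluated only inside the data-dependent subspace that carries the noise.

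### 2.2 Lower Bounds

The first step shows that fixed, public records can steer the path through any prescribed sequence of small displacements. Records of norm at most $3$ are allowed here and are rescaled later. Write $\mathbb R^p=\mathbb R\times\mathbb R\times\mathbb R^{p-2}$.

**Proposition 2.1.** *Let $K,Q\le q/100$ be positive integers and $t_j=4+4j/K$. Let $U_1,\dots,U_K\in\mathbb R^{p-2}$ have norm at most $1/(100K)$. There are $q-Q$ records of norm at most $3$ with the following property.*

*Append any $Q$ records $(1+o_i,0,u_i)$. Fix $j\le K$ and a set $\mathcal A$ of appended records with $o_i=0$, and put $X=(t_j/q)\sum_{i\in\mathcal A}u_i$. Suppose that $\|X\|\le1/(20K)$, and that $o_i+u_i^\top(U_j+X)$ is negative for $i\in\mathcal A$ and positive for the other appended records. Then the last $p-2$ coordinates of $\alpha_D(t_j/q)$ equal $U_j+X$.*

*Proof.* See Appendix A. ∎

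Each displacement $U_j$ thus selects a set of private records, and the classifier reports their sum. Choosing these sets to encode a Fourier transform gives the first main result.

**Theorem 2.2.** *If $p\ge50$, then*
$$\mathcal E_{\rm F}\ge\frac{c\,n^{-5/12}}{q^{20/p}\log^5q},\qquad \mathcal E_{\rm DP}\ge\frac{c\,n^{-5/7}}{q^{20/p}\log^5q}.$$
*The bounds hold for every private estimator of the path, whether or not it outputs a dataset, and even if only $\theta\in[36/q,72/q]$ is considered.*

*Proof.* See Appendix B. ∎

In higher dimensions, the same construction can hide vectors instead of signs.

**Theorem 2.3.** *If $\log^{17}q\le p\le n^2$, then*
$$\frac{c}{\log^9q}\min\Big\{\Big(\frac{\sqrt p}{n}\Big)^{2/3},\ \frac{p^{3/7}}{n^{5/7}}\Big\}\le\mathcal E_{\rm DP}\le C\Big(\frac{\sqrt p}{n}\Big)^{2/3}\log q .$$
*The two sides agree up to logarithms when $p\ge\sqrt n$.*

*Proof.* See Appendix C. ∎

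**Remark 2.2 (Intercept).** With balanced labels, the lower bounds also hold for the classifier with a free intercept in [1, Eq. (1)]. Replace each $z$ by the labelled records $(z,+1)$ and $(-z,-1)$. The objective is then convex and even in the intercept, so zero is an optimal intercept. Only the constants in the proofs change. The upper bounds are claimed only without a free intercept.

### 2.3 A Matching Release

By (3), interpolating between $k$ privately computed classifiers incurs an error of order $1/k$. The release below reduces this to $k^{-5/4}$. Near a grid point, the path stays in a sublevel set of height $O(k^{-2})$. On such a set, the individual losses are almost affine on average.

**Proposition 2.4.** *Let $w_1,\dots,w_m$ satisfy $e_\lambda(w_l)\le h$. If $\sum_la_l=0$ and $\sum_la_lw_l=0$, then $\phi(z)=\sum_la_l\ell(z,w_l)$ satisfies $|\phi|(D)\le h\sum_l|a_l|$.*

*Proof.* The positive and negative parts $a^\pm$ of $a$ have a common mass $\kappa$ and a common barycenter $\bar w$. Hence $\phi=G_+-G_-$, where
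$$G_\pm(z)=\sum_la_l^\pm\ell(z,w_l)-\kappa\,\ell(z,\bar w)\ge0$$
by Jensen's inequality. The Jensen gap of the regularizer is also nonnegative. Adding it gives $G_\pm(D)\le\sum_la_l^\pm F_\lambda(w_l)-\kappa F_\lambda(\bar w)\le\kappa h$. ∎

The sublevel sets can be very thin in some directions, so their shape must be learned privately. Gaussian differential privacy is understood as in [21].

**Proposition 2.5.** *Let $\beta>0$, and let $\pi$ have density proportional to $e^{-\beta F_\lambda}$ on $W$. One sample from $\pi$ is $(4\beta R/q)$-Fisher private and $(2\sqrt{\beta R}/q)$-Gaussian differentially private. With probability at least $1-q^{-3}$, the convex hull $P$ of $M=\lceil C(p+\log q)\rceil$ independent samples satisfies*
$$\max_Pe_\lambda\le4M/\beta,\qquad\{w\in W:e_\lambda(w)\le1/\beta\}\subseteq P+10p\,(P-P).$$

*Proof.* See Appendix D. ∎

The queries in Proposition 2.4 have small values, so it suffices to answer them with a relative error. For differential privacy, this is provided by [17]. The next result transfers it to Fisher privacy.

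**Proposition 2.6.** *Let $\Phi$ be a finite family of $\Lambda$-Lipschitz functions $\mathcal Z\to[0,b]$ with $\log|\Phi|\lesssim1$, and let $1/q\le\zeta<1/2$. Using a third of the privacy budget, one can publish numbers $\hat\phi$ such that, with probability at least $1-1/q$,*
$$|\hat\phi-\phi(D)|\le\zeta\,\phi(D)+\tau\quad\text{for all }\phi\in\Phi.$$
*Here $\tau\lesssim(b+\Lambda)/(\zeta n)$ under Fisher privacy, and $\tau\lesssim(b+\Lambda/q)/(\zeta n)$ under differential privacy.*

*Proof.* See Appendix E. ∎

The release learns the sublevel sets at $k$ penalties and measures the affine part of the loss on each with Gaussian noise. It measures all the remainders at once with relative error. It then outputs a dataset consistent with these measurements.

**Theorem 2.7.** *For every $p\le q^2$, $\ \mathcal E_{\rm F}\lesssim n^{-5/12}$ and $\mathcal E_{\rm DP}\lesssim n^{-5/7}$.*

*Proof.* See Appendix F. ∎

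**Corollary 2.8.** *If $p\to\infty$ and $p=q^{o(1)}$, then*
$$\mathcal E_{\rm F}=n^{-5/12+o(1)},\qquad\mathcal E_{\rm DP}=n^{-5/7+o(1)}.$$
*If $\log q\le p\le(\log q)^{O(1)}$, both rates are exact up to logarithmic factors.*

*Proof.* Combine Theorems 2.2 and 2.7, and use $n\ge\sqrt q$. ∎

### 2.4 Optimization-Based Machine Learning

The upper bounds do not depend on the form of the hinge loss.

**Proposition 2.9.** *Let $\ell(z,w)$ be convex and $1$-Lipschitz in $w\in\mathbb R^p$, and $R$-Lipschitz in $z\in\mathcal Z$ for each $w\in W$. The upper bounds of Theorems 2.3 and 2.7 hold for the path $w_D(\lambda)$, $\lambda\in[1/R,1]$.*

*Proof.* Inequality (3), Propositions 2.4 and 2.5, and the upper-bound arguments of Appendices C and F use only these properties. ∎

## 3 Illustrative Example

The following example shows that preserving one classifier does not preserve the path. Take $z_1=(1/2,0)$ and $z_2=(1/4,0)$, and release $\bar z_1=(1/2,1/4)$ and $\bar z_2=(1/4,-1/4)$.

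For $\theta<8/3$, both records violate the margin and both Lagrange multipliers equal $\theta$. The perturbations sum to zero and are orthogonal to the classifier, as the correlated noise of [1] requires. Both datasets give the classifier $(3\theta/4,0)$.

At $\theta=16$, the original dataset gives $(4,0)$, with multipliers $(0,16)$. The released dataset gives $(8/3,-4/3)$, with multipliers $(16/9,64/9)$. The separating line has turned by $\arctan(1/2)\approx27^\circ$.

## 4 Conclusions and Future Work

Letting the analyst choose the penalty has a polynomial cost in accuracy. In slowly growing dimension, the optimal exponents are $5/12$ for Fisher information and $5/7$ for differential privacy. The exact exponent in each fixed dimension remains open. So does the sharp dependence on $p$, apart from differential privacy with $p\ge\sqrt n$. The release requires a trusted curator and exhaustive search, and an efficient version would be of interest.

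## Appendix A: Proof of Proposition 2.1

A vector $w$ solves (1) at $\theta=t/q$ if and only if

$$w=\frac tq\sum_i\sigma_iz_i,\tag{4}$$

where $\sigma_i=1$ if $z_i^\top w<1$, $\ \sigma_i=0$ if $z_i^\top w>1$, and $\sigma_i\in[0,1]$ otherwise.

Put
$$\mu=\frac1q\Big\lfloor\frac q{100K}\Big\rfloor\in\Big[\frac1{200K},\frac1{100K}\Big],\qquad b_j=t_j\Big(\frac1{16}+(K-j+1)\mu\Big).$$
Then $0<b_j\le0.58$ and $b_{j+1}-b_j\ge1/(4K)-8\mu\ge0.17/K$. With $U_{K+1}=0$, take the following records.

1. For each $l\le K$, take $\mu q$ copies of
$$\Big(1-b_l-\frac1{16K},\ \ 1,\ \ \frac1\mu\Big(\frac{U_l}{t_l}-\frac{U_{l+1}}{t_{l+1}}\Big)\Big).$$
The first entry lies in $[0,1]$, and the last block has norm at most $1$.
2. Take $\lceil q/4\rceil$ copies of $(1,0,0)$.
3. Fill the remaining $q_1\ge q/2$ places with $(0,\,q/(16q_1),\,0)$.

We verify (4) for $w=(1,b_j,U_j+X)$. A record of type 1 has
$$z^\top w-1=b_j-b_l-\frac1{16K}+\vartheta,\qquad|\vartheta|\le\|U_j+X\|\le\frac{0.06}K.$$
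This is negative for $l\ge j$ and positive for $l<j$. Records of type 2 lie on the margin, and records of type 3 have $\sigma_i=1$. By hypothesis, an appended record has $\sigma_i=1$ if it belongs to $\mathcal A$, and $\sigma_i=0$ otherwise.

The second coordinate of (4) now holds by the definition of $b_j$. The last block telescopes to $U_j+X$. In the first coordinate, the records with $\sigma_i=1$ contribute a number in $[0,0.16]$. Records of type 2 can contribute any number in $[0,1]$, since $t_j\ge4$. Their weights can therefore be chosen to make the total $1$. ∎

## Appendix B: Proof of Theorem 2.2

We give the construction in a form that also serves Appendix C.

**Parameters.** Fix integers $L\ge2$ and $d,m,N\ge1$ with $d+m+3\le p$, and an integer $H\ge\max\{dL^2,10\log q\}$. Put
$$k=L^d,\quad K=kH,\quad\nu=N/q,\quad\Gamma=\min\{k,\,1+\sqrt{kH/m}\}.$$
Suppose that, for a small absolute constant $c_0$,

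$$\nu^2\,\Gamma k^3H^6\le c_0.\tag{5}$$

Let $\gamma=1/(4H^2)$ and $s=3200\,\nu\Gamma K/\gamma$. Since $1\le\Gamma\le k$ and $\nu\ge1/q$, condition (5) implies

$$s\le1,\quad8\nu ks\le\frac\gamma{400K},\quad8\nu\sqrt{kH}\le\frac1{40K},\quad\max\{K,2Nk\}\le\frac q{100}.\tag{6}$$

**The dataset.** Let $G=\{0,\dots,L-1\}^d$. Identify the indices $j\le K$ with pairs $(h,a)\in G\times\{0,\dots,H-1\}$. For $g\in G$, define
$$\hat g=(g,1)/H,\qquad\hat h_j=(h,-a-\tfrac12)/(2H).$$
Both vectors have norm at most $1$, and $|\hat g^\top\hat h_j|\ge\gamma$. The inner product is negative exactly when $g^\top h\le a$.

Take the public records of Proposition 2.1 with $U_j=(\hat h_j/(100K),0)$. For each $g\in G$, append a group of private records with $u_i=(s\hat g,v_i)$, where $v_i\in\mathbb R^m$ is a unit vector. Unused coordinates are zero. A record is *live* if $o_i=0$ and *dormant* if $o_i=s/K$. The groups are drawn independently from one of two priors.

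- *Sign prior* ($m=1$). The group has $N$ records with $v_i=1$ and $N$ with $v_i=-1$. A fair coin decides which half is live. The other half is dormant.
- *Vector prior.* Draw $\varpi$ uniformly from $[-1,1]^m$. The group has $N$ live records with $v_i=Y_i/\sqrt m$. Given $\varpi$, the vectors $Y_i\in\{-1,1\}^m$ are independent, with independent coordinates and mean $\varpi$.

Let $S_g$ be the sum of $v_i$ over the live records of group $g$, and let
$$T_{(h,a)}=\sum_{g:\,g^\top h\le a}S_g.$$

**The path reveals every $T_j$.** We claim that, with probability at least $1-4q^{-2}$,

$$\|T_j\|\le N\sqrt{kH},\qquad|v_i^\top T_j|\le N\Gamma\qquad\text{for all }i,j.\tag{7}$$

The coordinates of the $S_g$ are independent, centered, and bounded by $N/\sqrt m$. By Hoeffding's inequality, a given coordinate of $T_j$ exceeds $N\sqrt{kH/m}$ in magnitude with probability at most $2e^{-H/2}$. This gives the first bound. Since $|v_i^\top T_j|\le Nk$ always, it also gives the second bound for the sign prior.

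For the vector prior, the group containing $i$ contributes at most $N$ to $|v_i^\top T_j|$. Given $v_i$, the rest is a sum of at most $km$ independent centered terms, each bounded by $N/m$. It exceeds $N\sqrt{kH/m}$ in magnitude with probability at most $2e^{-H/2}$. A union bound over at most $2q^3$ events proves the claim.

Assume (7). For $j=(h,a)$, let $\mathcal A$ consist of the live records in groups with $g^\top h\le a$. Then $X=(X',t_jT_j/q)$ with $\|X'\|\le8\nu ks$. By (6), $\|X\|\le1/(20K)$. For a record in group $g$,
$$u_i^\top(U_j+X)=\frac{s\,\hat g^\top\hat h_j}{100K}+s\,\hat g^\top X'+\frac{t_j}q\,v_i^\top T_j .$$
The first term has magnitude at least $s\gamma/(100K)$. Each of the others has magnitude at most $s\gamma/(400K)$. The sum therefore has the sign of $\hat g^\top\hat h_j$. Its magnitude is less than $s/K$, so dormant records also satisfy the hypothesis of Proposition 2.1.

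Divide all records by $3$, so that they lie in $\mathcal Z$. For the rescaled dataset, the block of $\alpha_D(9t_j/q)$ corresponding to the $v_i$ equals $3t_jT_j/q$. Note that $9t_j\in[36,72]$.

**Decoding.** An estimate of the path with uniform error $E$ gives every $T_j$ to within $qE$. Let $\omega=e^{2\pi\mathrm i/L}$ and $T_{(h,-1)}=0$. Then
$$\sum_{g\in G}\omega^{g^\top h}S_g=\sum_{a=0}^{H-1}\omega^a\big(T_{(h,a)}-T_{(h,a-1)}\big).$$
Each Fourier coefficient of $(S_g)$ is thus known to within $2HqE$. Invert the transform and take real parts. By Parseval's identity, the resulting estimates satisfy $\sum_g\|\hat S_g-S_g\|^2\le(2HqE)^2$. On the event (7), their average error is therefore at most $2HqE/\sqrt k$.

Suppose that privacy forces, for an absolute constant $c_1>0$,

$$\mathbb E\min\{\|\hat S_g-S_g\|,2N\}\ge c_1N\quad\text{for every }g.\tag{8}$$

Averaging over $g$ gives $c_1N\le8Nq^{-2}+2Hq\,\mathbb E\{E\}/\sqrt k$. Hence

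$$\mathbb E\{E\}\ge c\,\nu\sqrt k/H.\tag{9}$$

**Choice of parameters.** Use the sign prior with $L=\lceil q^{2/p}\rceil$ and $H=L^2\lceil10\log q\rceil$. Then $H\le Cq^{4/p}\log q$. Given a target $k_*\in[L,q]$, choose $d$ so that $k_*/L<L^d\le k_*$. This ensures $d\le p/2$ and $dL^2\le H$.

An estimate with the wrong sign has error at least $N$. So (8) holds if, given the other groups, every test of the coin of group $g$ errs with probability bounded away from zero.

*Fisher privacy.* Take $k_*=n^{1/3}$ and $N=\lfloor q(n\Gamma H^7)^{-1/2}\rfloor$. For $p\ge50$ and large $q$, we have $k_*\ge L$ and $N\ge1$. The left side of (5) is at most $1/H$, so (5) holds.

Changing one coin moves $2N$ records by $s/(3K)$ each. By the triangle inequality, the two output laws are at Hellinger distance at most
$$\frac{\eta Ns}{3K}\le Cn\nu^2\Gamma H^2\le CH^{-5}\le\tfrac12 .$$
Their total variation distance is then at most $1/2$, which gives (8). Since $\Gamma\le2\sqrt{kH}$ and $k\ge n^{1/3}/\sqrt H$, inequality (9) yields
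$$\mathbb E\{E\}\ge c\,n^{-1/2}k^{1/4}H^{-19/4}\ge c\,n^{-5/12}H^{-5}.$$

*Differential privacy.* Take $k_*=n^{4/7}/H^2$, which is at least $L$ for $p\ge50$ and large $q$. Take $N=\lceil1/\epsilon\rceil$. Then $1/n\le\nu\le2/n$, and the left side of (5) is at most $8H^{-1/2}$.

Changing one coin changes $2N\le4/\epsilon$ records. By group privacy, the two output laws are $(4,2Ne^4\delta)$-indistinguishable. The two error probabilities of any test therefore sum to at least $e^{-4}-2N\delta$, which gives (8). Inequality (9) yields $\mathbb E\{E\}\ge c\,n^{-5/7}H^{-5}$. ∎

## Appendix C: Proof of Theorem 2.3

**Lower bound.** Use the vector prior of Appendix B with
$$L=2,\quad H=4\lceil10\log q\rceil,\quad m=\lfloor p/H^{16}\rfloor,\quad N=\lfloor\sqrt m/(72\epsilon)\rfloor.$$
For large $q$, we have $N\ge25$. Let $k$ be the power of two in $(k_*,2k_*]$, where
$$k_*=\min\{(n/\sqrt p)^{2/3},\,(n^2/\sqrt p)^{2/7}\}\ge1.$$
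The left side of (5) is at most $(mk^3+\sqrt{mH}\,k^{7/2})H^6/n^2\le CH^{-3/2}$. Once (8) is verified, (9) gives the claimed bound $c\sqrt{pk_*}/(nH^9)$.

We verify (8) by the fingerprinting argument of [14]. Fix all groups except $g$. Let $f$ be the projection of $\sqrt m\,\hat S_g/N$ onto $[-1,1]^m$, and put $Z_i=(f-\varpi)^\top(Y_i-\varpi)$. For each coordinate $l$, differentiating the likelihood gives
$$\mathbb E\Big\{f_l\sum_i(Y_{il}-\varpi_l)\,\Big|\,\varpi\Big\}=(1-\varpi_l^2)\,\frac{\partial}{\partial\varpi_l}\mathbb E\{f_l\mid\varpi\}.$$
Integrating by parts and summing over $l$,
$$\sum_i\mathbb EZ_i=2\,\mathbb E\{\varpi^\top f\}\ge\frac m3-\mathbb E\|f-\varpi\|^2.$$

Define $Z_i'$ like $Z_i$, but with $f$ computed after resampling record $i$ given $\varpi$. It has mean zero and second moment at most $4m$. Both $Z_i$ and $Z_i'$ are bounded by $4m$ in magnitude. Applying differential privacy to their positive and negative parts gives
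$$\mathbb EZ_i\le(e^\epsilon-1)\,\mathbb E|Z_i'|+8m\delta\le12\epsilon\sqrt m .$$
Hence $\mathbb E\|f-\varpi\|^2\ge m/6$.

The sample mean $\bar Y=\sqrt m\,S_g/N$ has $\mathbb E\|\bar Y-\varpi\|^2\le m/25$. By the triangle inequality, $\mathbb E\|f-\bar Y\|^2\ge m/25$. Finally,
$$\|f-\bar Y\|\le\frac{\sqrt m}N\min\{\|\hat S_g-S_g\|,2N\}\le2\sqrt m,$$
so (8) holds with $c_1=1/50$.

**Upper bound.** Replacing a record changes $F_\lambda$ by a $(2/q)$-Lipschitz function. By strong convexity, it moves $w_D(\lambda)$ by at most $2R/q$.

Take $k$ grid points such that every $\lambda\in[1/R,1]$ is within $1/k$ of one of them. Add Gaussian noise of standard deviation $C\sqrt{k\log q}/n$ to each coordinate of the $k$ classifiers. This is $(\epsilon,\delta)$-differentially private. Output a dataset whose classifiers minimize the largest distance to the noisy ones.

By (3), the expected error is at most $C\sqrt{kp}\,\log q/n+2R^2/k$. Take $k=\lceil(n/\sqrt p)^{2/3}\rceil$. The same argument for one penalty gives the first bound of Remark 2.1. ∎

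## Appendix D: Proof of Proposition 2.5

**Privacy.** Moving a record from $z$ to $z'$ changes $\beta F_\lambda$ on $W$ by at most $t=\beta R\|z-z'\|/q$. The logarithm of the normalized density changes by at most $2t$. Thus
$$\mathrm{Hel}(\pi,\pi')^2\le t^2\int\max\{\pi,\pi'\}\le2t^2,$$
which proves Fisher privacy.

For the second claim we use [18, Theorem 4.1]. It states that if two $\mu$-strongly convex potentials on a convex set differ by a $G$-Lipschitz function, then their Gibbs laws are at least as hard to distinguish as $N(0,1)$ and $N(G/\sqrt\mu,1)$. Here $\mu=\beta/R$ and $G=2\beta/q$.

**The first bound.** Convexity gives $e_\lambda((x+w_D(\lambda))/2)\le e_\lambda(x)/2$. A change of variables then yields $\int_We^{-\beta e_\lambda}\ge2^{-p}\int_We^{-\beta e_\lambda/2}$, that is,

$$\mathbb E_\pi\{e^{\beta e_\lambda/2}\}\le2^p.\tag{10}$$

By Markov's inequality, all samples have $e_\lambda\le4M/\beta$, except with probability $Me^{-M}\le q^{-4}$. Convexity extends this bound to $P$.

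With $\beta=n/(4R)$, inequality (10) also gives $\mathbb E_\pi\|w-w_D(\lambda)\|\le C\sqrt{p/n}$. Releasing a dataset whose classifier is closest to one sample proves the second bound of Remark 2.1.

**The inclusion.** A slab is a set $\{x:a\le\xi^\top x\le b\}$. Complements of slabs have VC dimension $O(p)$. By the $\varepsilon$-net theorem [22], except with probability $q^{-4}$, every such complement of $\pi$-measure at least $1/3$ contains a sample. Every slab containing $P$ then has measure greater than $2/3$.

Fix $\xi$, and let $S$ be the intersection of $W$ with the narrowest slab normal to $\xi$ that contains $P$. Let $w\in W$ have $e_\lambda(w)\le1/\beta$. Put $s=1/(10p)$ and $S'=(1-s)S+sw$. Since $\beta e_\lambda((1-s)x+sw)\le\beta e_\lambda(x)+s$,
$$\pi(S')\ge(1-s)^pe^{-s}\pi(S)>1/3 .$$
So $S$ and $S'$ intersect, and $w=x+10p\,(x'-x)$ for some $x,x'\in S$. Consequently, $\xi^\top w$ is at most the support function of $P+10p(P-P)$ at $\xi$. This holds for every $\xi$, which proves the inclusion. ∎

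## Appendix E: Proof of Proposition 2.6

We use [17, Theorem 3.1], restated for averages. Let $\Psi$ be a family of $\{0,1\}$-valued functions on a finite domain $\mathcal X$. Let $\epsilon'\le1$, $\ \delta',\rho\in(0,1)$, and $\zeta'<1/2$. There is an $(\epsilon',\delta')$-differentially private mechanism whose answers, with probability at least $1-\rho$, satisfy

$$|\hat\psi-\psi(D)|\le\zeta'\psi(D)+\frac{A_0}{\zeta'\epsilon'q}\quad\text{for all }\psi\in\Psi.\tag{11}$$

Here $A_0$ is polynomial in the logarithms of $q$, $|\mathcal X|$, $|\Psi|$ and $1/(\epsilon'\delta'\zeta'\rho)$.

A function $\psi$ with values in $[0,b]$ exceeds $(b/q)\sum_{l=1}^q\mathbf 1\{\psi\ge lb/q\}$ by between $0$ and $b/q$. So (11) extends to such functions, with the additive term multiplied by $Cb$.

**Differential privacy.** Round the records to a $q^{-2}$-net of $\mathcal Z$, for which $\log|\mathcal X|\le Cp\log q$. This changes each query by at most $\Lambda q^{-2}$. Then apply (11).

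**Fisher privacy: the mechanism.** After division by $b+\Lambda$, assume that the functions are $1$-Lipschitz with values in $[0,1]$. Extend them to $\mathbb R^p$ by projection onto $\mathcal Z$.

Let $J=\lceil\log_2q\rceil$. For $l=0,\dots,J$, round each record $z$ to a point $z^{(l)}$ of the grid of mesh $2^{-l}/\sqrt p$. A coordinate at relative position $x\in[0,1]$ in its cell is rounded up with probability $\sin^2(\pi x/2)$. All roundings are independent, and $\|z^{(l)}-z\|\le2^{-l}$.

Put $\phi_l=(\phi-2^{-l})_+$. Then $\phi_0=0$ and
$$(\phi(z)-2^{1-l})_+\le\phi_l(z^{(l)})\le\phi(z).$$
The increments $\psi_l=\phi_l(z^{(l)})-\phi_{l-1}(z^{(l-1)})$ therefore satisfy

$$|\psi_l|\le\min\{\phi(z),2^{2-l}\},\qquad\Big|\sum_{l=1}^J\psi_l-\phi(z)\Big|\le\frac2q.\tag{12}$$

For each $l\ge1$, run (11) on the dataset of pairs $(z_i^{(l)},z_i^{(l-1)})$. The domain consists of pairs of grid points in $[-2,2]^p$. The queries are the positive and negative parts of the $\psi_l$, truncated at $2^{2-l}$. Use
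$$\epsilon_l=\frac{\eta2^{-l}}{C_1pJ},\qquad\delta_l=\epsilon_l^2,\qquad\zeta'=\frac\zeta J,\qquad\rho=\frac1{qJ}.$$
Let $\hat\phi$ be the signed sum of the answers. By (12), the relative errors sum to at most $\zeta\phi(D)$. The additive error at level $l$ is $\lesssim2^{-l}/(\zeta\epsilon_lq)\lesssim1/(\zeta n)$. This proves the accuracy claim.

**Fisher privacy: the guarantee.** Give each level its own copy of record $i$. Move the copies from $z_i$ to $z_i'$ one level and one coordinate at a time.

While a coordinate of copy $l$ stays in one cell, the output density is
$$f_s=f^-\cos^2s+f^+\sin^2s,$$
where $f^\pm$ are the densities given that this coordinate is rounded up or down. The angle $s$ moves at $(\pi/2)2^l\sqrt p$ times the speed of the coordinate. The output law is continuous across cell boundaries.

This rounding enters only runs $l$ and $l+1$. Hence $f^+$ and $f^-$ are $(2\epsilon_l,2\delta_l)$-indistinguishable. Since $f_s\ge\cos^2s\,\sin^2s\,(f^++f^-)$,
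$$\int\big(\partial_s\sqrt{f_s}\big)^2\le\int\frac{(f^+-f^-)^2}{f^++f^-}\le4(e^{2\epsilon_l}-1)^2+8\delta_l\le C\epsilon_l^2 .$$
For the middle inequality, on the set $\{f^+>f^-\}$ write
$$f^+-f^-\le(e^{2\epsilon_l}-1)f^-+(f^+-e^{2\epsilon_l}f^-)_+.$$
The last term is at most $f^+$ and has integral at most $2\delta_l$. Square, divide by $f^++f^-$, and integrate. The complementary set is symmetric.

Integrating the Hellinger speed and summing over coordinates and levels gives
$$\mathrm{Hel}\le C\sum_{l=0}^J2^l\sqrt p\,\epsilon_l\|z_i-z_i'\|_1\le\frac{C\eta}{C_1}\|z_i-z_i'\|.$$
A large constant $C_1$ gives $(\eta/3)$-Fisher privacy. ∎

## Appendix F: Proof of Theorem 2.7

**Parameters.** Let $k=\lceil n^{1/3}\rceil$ under Fisher privacy and $k=\lceil n^{4/7}\rceil$ under differential privacy. Put
$$r=Ak^{-5/4},\qquad\zeta=k^{-1/2},\qquad\beta=k^2/(3R^3),$$
where $1\le A\lesssim1$ is fixed at the end. Let $\Delta=1$ under Fisher privacy and $\Delta=r$ under differential privacy.

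We may assume that $n$ exceeds any fixed power of $p\log q$. Otherwise a fixed dataset, whose error is at most $2R$, proves the theorem. In particular, $1/q\le r\le1/k$.

Choose $\lambda_1,\dots,\lambda_k\in[1/R,1]$ so that the intervals $I_j=\{\lambda\in[1/R,1]:|\lambda-\lambda_j|\le1/k\}$ cover $[1/R,1]$. For $\lambda\in I_j$ and $w\in W$,

$$e_\lambda(w)\le\frac{r^2}{2R}\quad\Longrightarrow\quad\|w-w_D(\lambda)\|\le r\ \text{ and }\ e_{\lambda_j}(w)\le\frac1\beta.\tag{13}$$

The first conclusion is strong convexity. For the second, put $w_j=w_D(\lambda_j)$. By (3), $\|w-w_j\|\le2R^2/k$, and so
$$e_{\lambda_j}(w)=F_\lambda(w)-F_\lambda(w_j)+\tfrac{\lambda_j-\lambda}2\big(\|w\|^2-\|w_j\|^2\big)\le\frac{r^2}{2R}+\frac{2R^3}{k^2}\le\frac1\beta .$$

**Step 1: sublevel sets.** For each $j$, publish the samples of Proposition 2.5 at $\lambda_j$, and let $P_j$ be their convex hull. Almost surely,
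$$V_j=(P_j-P_j)\cap\{u:\|u\|\le r\}$$
is a symmetric convex body. Choose $u_{j1},\dots,u_{jp}\in V_j$ with the largest absolute determinant. By Cramer's rule, every element of $V_j$ is a combination of these vectors with coefficients in $[-1,1]$. Write $u_{jl}=v_{jl}'-v_{jl}$ with $v_{jl},v_{jl}'\in P_j$.

**Step 2: affine parts.** Put $g_{jl}(z)=\ell(z,v_{jl}')-\ell(z,v_{jl})$. Publish the $kp$ numbers $g_{jl}(D)$ with independent Gaussian noise of standard deviation $\sigma=C\Delta\sqrt{kp\log q}/n$. With probability at least $1-1/q$, all errors are at most
$$\tau_1=4\sigma\sqrt{\log q}\lesssim\Delta\sqrt k/n.$$

**Step 3: remainders.** Consider the functions

$$\phi(z)=\ell(z,w+u)-\ell(z,w)-\sum_{l=1}^pa_lg_{jl}(z),\qquad u=\sum_{l=1}^pa_lu_{jl},\tag{14}$$

where $j\le k$, $\ |a_l|\le21p$, and $w,w+u\in W$. They are bounded by $42p^2r$ and are $Cp^2$-Lipschitz in $z$. They are also Lipschitz in the $2p$ parameters $(w,a)$. The family therefore contains a $q^{-2}$-net in the supremum norm of size at most $\exp(Cp\log q)$.

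Apply Proposition 2.6 to the positive and negative parts of the net functions. The additive error is $\tau_2\lesssim\Delta/(\zeta n)=\Delta\sqrt k/n$.

**Step 4: the dataset.** Call a dataset $D'$ *consistent* if both of the following hold.

- The error bounds of Steps 2 and 3 hold with $D'$ in place of $D$.
- For all $j$ and all $\lambda\in I_j$, $\ w_{D'}(\lambda)\in P_j+10p(P_j-P_j)$.

The consistent datasets form a compact set that depends only on the published values. Release its lexicographically first element $\bar D$, or a fixed dataset if it is empty.

**Privacy.** Squared Hellinger bounds add under adaptive composition. Indeed, the affinity $1-\mathrm{Hel}^2/2$ of the joint laws is at least the product of the worst-case conditional affinities. Squared parameters of Gaussian differential privacy also add [21]. A parameter of at most $c\epsilon/\sqrt{\log q}$ implies $(\epsilon/3,\delta/3)$-differential privacy.

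By Proposition 2.5, the $kM$ samples of Step 1 have Fisher parameter $\lesssim k^{5/2}/q\lesssim\eta n^{-1/6}$ in the first case. In the second case, they have Gaussian parameter $\lesssim k^{3/2}/q\lesssim\epsilon n^{-1/7}$. Either way, Step 1 uses less than a third of the budget.

In Step 2, changing $z_i$ to $z_i'$ changes each $g_{jl}(D)$ by at most $2\min\{r,R\|z_i-z_i'\|\}/q$. Two Gaussians with covariance $\sigma^2I$ and means at distance $t$ have $\mathrm{Hel}\le t/(2\sigma)$ and Gaussian parameter $t/\sigma$. So Step 2 uses at most a third of either budget. The same holds for Step 3, and Step 4 is post-processing.

**Accuracy.** With probability at least $1-3/q$, the conclusions of Proposition 2.5 hold for all $j$, as do the error bounds of Steps 2 and 3. By (13), $D$ is then consistent, and hence so is $\bar D$. We show that $e_\lambda(w_{\bar D}(\lambda))\le r^2/(2R)$ for every $\lambda$, where $e_\lambda$ refers to $D$.

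Suppose that this fails at some $\lambda\in I_j$. Put $w=w_D(\lambda)$ and $\bar w=w_{\bar D}(\lambda)$. Choose $w+u$ on the segment from $w$ to $\bar w$ with $e_\lambda(w+u)=r^2/(2R)$. By convexity, moving from $w$ to $w+u$ does not increase the objective of $\bar D$. The two objectives have the same regularizer, so $g(z)=\ell(z,w+u)-\ell(z,w)$ satisfies

$$g(D)-g(\bar D)\ge\frac{r^2}{2R}.\tag{15}$$

Consistency gives $\bar w-w\in21p(P_j-P_j)$, and (13) gives $\|u\|\le r$. Hence $u\in21p\,V_j$, and $u=\sum_la_lu_{jl}$ with $|a_l|\le21p$. Thus $g=\phi+\sum_la_lg_{jl}$, with $\phi$ as in (14).

The function $\phi$ is a combination of losses at the points $w$, $w+u$, $v_{jl}$ and $v_{jl}'$. Its coefficients sum to zero, and the same combination of the points vanishes. All these points have $e_{\lambda_j}\le4M/\beta$. Proposition 2.4 therefore gives

$$|\phi|(D)\lesssim k^{-2}.\tag{16}$$

For each query $\psi\ge0$ of Step 3, consistency of both datasets gives
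$$|\psi(D)-\psi(\bar D)|\le\zeta\big(\psi(D)+\psi(\bar D)\big)+2\tau_2.$$
Since $\zeta\le1/2$, the left side is at most $4\zeta\psi(D)+4\tau_2$. Apply this to the two parts of the net function nearest to $\phi$, and use Step 2 for the $g_{jl}$. This yields
$$g(D)-g(\bar D)\le4\zeta\,|\phi|(D)+8\tau_2+4q^{-2}+42p^2\tau_1 .$$
Together with (15) and (16),
$$r^2\lesssim k^{-5/2}+\Delta\sqrt k/n,$$
with an implied factor that does not depend on $A$.

Under Fisher privacy, $\Delta\sqrt k/n\le8k^{-5/2}$. Under differential privacy, $\Delta\sqrt k/n\le4Ak^{-5/2}$. Since $r^2=A^2k^{-5/2}$, both cases give $A^2\le B(1+A)$ for some $B\lesssim1$ independent of $A$. Choosing $A=B+2$ makes this impossible.

By (13), the path error is therefore at most $r$ with probability at least $1-3/q$. Its expectation is at most $r+6R/q\lesssim k^{-5/4}$. This is $\lesssim n^{-5/12}$ under Fisher privacy and $\lesssim n^{-5/7}$ under differential privacy. ∎
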